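# Keep-or-kill procedures and selection among affine estimators over orthosymmetric classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We work in the Gaussian white noise model under the $\mathbb L^2$ risk and consider any procedure which uses the data to choose one of $N$ affine estimators. For every $\delta\in\,]0,1]$, we construct a list of at most $N^{1+\delta}$ keep-or-kill rules such that penalized selection in this list does as well, simultaneously over all orthosymmetric classes. The comparison holds up to a factor depending only on $\delta$ and an unavoidable additive term of order $\ln(2N)/n$. If the list may be drawn at random, $N$ rules and an absolute factor suffice, with probability $9/10$ for each function. This extends the linear theory of Donoho, Liu and MacGibbon (1990) to data-driven tuning. The main tool is a spectral sampling inequality without logarithmic factor, valid for every finite-dimensional subspace.

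**Key Words:** Minimax, maxiset, Lepski method, estimator selection, orthosymmetric classes, nonlinear widths.

## 1 Motivation

Suppose that we observe
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion and $f\in\mathbb L^2([0,1])$ is to be estimated. Many adaptive methods fix a list of linear estimators and let the data choose one of them. The list may contain kernel estimators, splines, ridge estimators or projections. The choice may be made by the method of Lepskii (1990), by penalization or by any other rule.

Our starting point is the preprint *Wavelet procedures, Lepski method and minimax optimality over Besov spaces*, cited below as [W]. Every procedure studied there, including that of Juditsky (1997), multiplies each empirical wavelet coefficient by a data-dependent $0$ or $1$. It therefore chooses from a list of keep-or-kill rules. Remark 3.1 of [W] suggests that a data-driven resolution level cannot overcome the limitations of linear estimators over Besov balls with $\pi<2$. This raises a general question: *for a given number of candidates, can other linear estimators do substantially better than keep-or-kill rules?*

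For one candidate and an orthosymmetric class, the answer is no, by the theory of Donoho, Liu and MacGibbon (1990). That theory underlies the comparison of linear and nonlinear methods in Donoho and Johnstone (1998). For an unlimited number of candidates, Donoho (1993) shows that thresholding in an unconditional basis is nearly optimal. In between, oracle inequalities compare a selected estimator with the best member of a *given* list; see Kneip (1994), Birgé and Massart (2001), Arlot and Bach (2009), Baraud et al. (2014) and Bellec (2018). They do not say which lists are best. The classical argument for one candidate averages over the signs of the coefficients, and it breaks down because the selected candidate may depend on these signs.

Our results are of two kinds.

First, we answer the question for every $N$. Over orthosymmetric classes, $N^{1+\delta}$ keep-or-kill rules match any $N$ affine estimators, up to a factor $C_\delta$ and an additive term of order $\ln(2N)/n$. In other words, the number of bits of tuning grows only by the factor $1+\delta$. The new list depends on the old one but not on the class. We assume no convexity, compactness or smoothness.

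Second, we draw the consequences. The best risk attainable with $N$ candidates is reduced to a covering problem for sets of indices. We solve it, up to constants and the same additive term, for all finite-dimensional classes invariant under sign changes and permutations. We also obtain a maxiset inclusion and a comparison theorem for the nonlinear widths of Temlyakov (1998).

Section 2 gives the definitions, Section 3 the main theorems and Section 4 their consequences. All proofs are in Section 5.

## 2 Methodology

### 2.1 Wavelet bases and orthosymmetric classes

Let $(\psi_l)_{l\ge1}$ be an enumeration of an orthonormal wavelet basis of $\mathbb L^2([0,1])$. Only orthonormality is used, except in Remark 4.1. We identify $f$ with its sequence of coefficients $\beta\in\ell^2$, so that (1.1) becomes
$$\hat\beta_l=\beta_l+n^{-1/2}z_l,\qquad z_l\ \text{i.i.d. }\mathcal N(0,1).$$
The norm of $\ell^2$ is $\|\cdot\|$ and its canonical basis is $(e_l)$. For a set of indices $S$, the sequence $x_S$ equals $x$ on $S$ and $0$ elsewhere. For $\varepsilon\in\{-1,1\}^{\mathbb N^*}$, the function $f_\varepsilon$ has coefficients $\varepsilon\beta=(\varepsilon_l\beta_l)_l$.

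**Definition 2.1.** A nonempty class $\Theta\subset\mathbb L^2([0,1])$ is *orthosymmetric* if $f_\varepsilon\in\Theta$ for all $f\in\Theta$ and all $\varepsilon$.

Besov, Triebel–Lizorkin and weak Besov balls, defined by their wavelet sequence norms, are orthosymmetric. So is any class described by the moduli of the coefficients.

The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

### 2.2 Lists of affine estimators

An *affine estimator* is $\hat f=a+A\hat\beta$, where $a\in\ell^2$ and the Hilbert–Schmidt operator $A$ are deterministic. The Hilbert–Schmidt condition only says that the variance is finite. The operator need not be diagonal, symmetric or contractive.

A *procedure with $N$ candidates* is $\hat f_{\hat\imath}$, where $\hat f_1,\dots,\hat f_N$ are affine and $\hat\imath$ is any measurable function of the data. We set
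$$\mathcal R_n(\Theta,N)=\inf\ \sup_{f\in\Theta}\mathbb E_f^n\|\hat f_{\hat\imath}-f\|^2,$$
the infimum being taken over all such procedures.

We measure the quality of a list as follows. Draw independent uniform signs $\varepsilon$, generate the data from $f_\varepsilon$, and put
$$\rho_n(f)=\min\Big\{\rho\ge0:\ \mathbb P\Big(\min_{i\le N}\|\hat f_i-f_\varepsilon\|^2\le\rho\Big)\ge\frac12\Big\}.$$
This is the median loss of an oracle who knows both the function and the noise. By the Markov inequality, every selection rule satisfies
$$\rho_n(f)\le2\sup_\varepsilon\mathbb E^n_{f_\varepsilon}\|\hat f_{\hat\imath}-f_\varepsilon\|^2.\tag{2.1}$$

## 3 Optimality of keep-or-kill procedures

### 3.1 The procedures

The keep-or-kill rule associated with a finite set $S$ is $\hat\beta_S$. Its risk is
$$r_n(S,f)=\|\beta_{S^c}\|^2+|S|/n.$$
Given a finite family $\mathcal S$ of finite sets, define
$$\hat f^{\mathcal S}=\sum_{l\in\hat S}\hat\beta_l\psi_l,\qquad\hat S\in\operatorname*{argmax}_{S\in\mathcal S}\sum_{l\in S}\Big(\hat\beta_l^2-\frac4n\Big).$$
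The model selection theorem of Birgé and Massart (2001) gives, for all $f$,
$$\mathbb E^n_f\|\hat f^{\mathcal S}-f\|^2\le C\Big(\min_{S\in\mathcal S}r_n(S,f)+\frac{\ln(2|\mathcal S|)}n\Big).\tag{3.1}$$
This is Massart (2007, Theorem 4.2) with constant weights $\ln|\mathcal S|$ and penalty $(4|S|+8\ln|\mathcal S|)/n$.

### 3.2 Upper bounds

Here is our main result.

**Theorem 3.1.** *Let $n,N\ge1$ and $\delta\in\,]0,1]$. For any affine estimators $\hat f_1,\dots,\hat f_N$, there is a deterministic family $\mathcal S$ of at most $N^{1+\delta}$ finite sets such that, for every $f\in\mathbb L^2([0,1])$,*
$$\min_{S\in\mathcal S}r_n(S,f)\le C_\delta\Big(\rho_n(f)+\frac{\ln(2N)}n\Big).\tag{3.2}$$
*Consequently, for every selection rule $\hat\imath$ and every orthosymmetric class $\Theta$,*
$$\sup_{f\in\Theta}\mathbb E^n_f\|\hat f^{\mathcal S}-f\|^2\le C_\delta\Big(\sup_{f\in\Theta}\mathbb E^n_f\|\hat f_{\hat\imath}-f\|^2+\frac{\ln(2N)}n\Big).\tag{3.3}$$
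*One can take $C_\delta=C\delta^{-2}\ln^2(2/\delta)$.*

If the list may be drawn at random before the data are seen, it need not be longer than the original one.

**Theorem 3.2.** *For any $n,N\ge1$ and any affine estimators $\hat f_1,\dots,\hat f_N$, there are random finite sets $S_1,\dots,S_N$, independent of the data, such that for every $f\in\mathbb L^2([0,1])$,*
$$\mathbb P\Big(\min_{i\le N}r_n(S_i,f)\le C\Big(\rho_n(f)+\frac{\ln(2N)}n\Big)\Big)\ge\frac9{10}.$$

Let us describe the difficulty. A candidate has to serve only a fraction $1/N$ of the sign patterns. It can therefore recover about $\ln N$ large coefficients without paying a variance $1/n$ for each of them. The positions of these coefficients depend on $f$, and listing all the possibilities would make the family far too large. The next theorem allows us to enclose them in a few small sets.

**Theorem 3.3.** *Let $V\subset\ell^2$ be a subspace of dimension at most $m$, let $q\in\,]0,1]$ and $u>0$. Let $G$ contain each index independently with probability $q$. With probability at least $1-e^{-u}$, there is a set $E$ such that*
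$$|E|\le\frac{12m+4u}q\qquad\text{and}\qquad\|x_{E^c}\|^2\le\frac{13}q\,\|x_G\|^2\quad\text{for all }x\in V.\tag{3.4}$$

Restricted to vectors vanishing on $G$, this is a form of the sampling lemma of Karger, Klein and Tarjan (1995), extended to matroids by Karger (1998). The closest quantitative work is Cohen et al. (2015). Their Theorem 1 controls each coordinate separately outside $O(m/q)$ indices. Their reweighting lemma, combined with the matrix Chernoff bound, controls the sum of squares outside $O(m\ln(2m)/q)$ indices. Theorem 3.3 removes this logarithm, which is what makes $C_\delta$ independent of the dimension.

Our proof borrows their leave-one-out idea and applies it to a barrier problem, in the spirit of Batson et al. (2012). The random partition used in Lemma 5.3 is the colour-coding device of Alon et al. (1995).

### 3.3 On the assumptions

1. *The additive term in (3.3) is needed.* Take $\Theta=\{-a,a\}^d$ and its $N=2^d$ points as constant candidates. Selecting by the signs of the data gives a risk tending to $0$ as $a\to\infty$. Any keep-or-kill procedure has risk at least $d\,\mathbb E\min(a^2,z_1^2/n)$, which tends to $d/n=\log_2(N)/n$.

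2. *Orthosymmetry is needed.* On the line spanned by $e_1+\dots+e_d$, one projection has risk $1/n$. By the same bound, every keep-or-kill procedure has maximal risk at least $d/n$.

**Remark 3.1.** We do not know whether $\delta=0$ is possible with a deterministic family and an absolute constant. We also make no claim about the cost of computing $\mathcal S$.

## 4 Minimax and maxiset consequences

### 4.1 Minimax risk with $N$ candidates

Consider the deterministic covering quantity
$$Q_n(\Theta,N)=\inf_{|\mathcal S|\le N}\ \sup_{f\in\Theta}\ \min_{S\in\mathcal S}r_n(S,f).$$

**Theorem 4.1.** *For every orthosymmetric $\Theta$, all $n,N\ge1$ and all $\delta\in\,]0,1]$,*
$$C_\delta^{-1}Q_n(\Theta,N^{1+\delta})-\frac{\ln(2N)}n\le\mathcal R_n(\Theta,N)\le C\Big(Q_n(\Theta,N)+\frac{\ln(2N)}n\Big).$$

For instance, let $\Theta$ consist of all sequences supported on some member of a given family $\mathcal B$ of finite sets, such as trees or unions of groups. Then $nQ_n(\Theta,N)$ is the least $M$ for which there are $N$ sets of size at most $M$ such that each member of $\mathcal B$ lies in one of them.

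Under permutation invariance, Theorem 3.2 yields an explicit formula with the same $N$ on both sides. Write $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\dots$ for the ordered moduli.

**Proposition 4.1.** *Let $\Theta\subset\operatorname{span}(e_1,\dots,e_d)$ be orthosymmetric and invariant under permutations of these $d$ coordinates. For $0\le k\le d$, put*
$$\sigma_k=\sup_{\beta\in\Theta}\sum_{l>k}|\beta|_{(l)}^2\in[0,\infty],\qquad v_0=0,\qquad v_k=\frac{dN^{-1/k}}n\quad(k\ge1).$$
*Then, with absolute constants, for all $n,N\ge1$,*
$$\mathcal R_n(\Theta,N)+\frac{\ln(2N)}n\asymp\min_{0\le k\le d}(\sigma_k+v_k)+\frac{\ln(2N)}n.$$

For the $k$-sparse vectors of $\mathbb R^d$, the right-hand side equals $(dN^{-1/k}+\ln(2N))/n$.

**Remark 4.1.** This confirms the suggestion made in [W]. Let $1\le\pi<2$ and $s'=s+1/2-1/\pi>0$. At level $j$, the Besov ball $B^s_{\pi,r}(R)$ contains the $\ell^\pi$ ball of radius $R2^{-js'}$ in dimension $d=2^j$. If $k=\lceil\ln(2N)\rceil\le d/2$, then
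$$\sigma_k\ge k(2k)^{-2/\pi}R^22^{-2js'}\qquad\text{and}\qquad v_k\ge2^j/(en).$$
Take $2^j\asymp n^{1/(1+2s')}$. For $N$ polynomial in $n$, the maximal risk is then at least of order $n^{-2s'/(1+2s')}(\ln n)^{1-2/\pi}$, whatever the candidates and the selection rule.

There is also a noise-free statement. Following Temlyakov (1998), let
$$d_m(\Theta,N)=\inf_{V_1,\dots,V_N}\ \sup_{\beta\in\Theta}\ \min_i\operatorname{dist}(\beta,V_i),$$
where the $V_i$ are subspaces of dimension at most $m$. Let $d^{\,\rm co}_m(\Theta,N)$ be the same quantity with coordinate subspaces only. Non-integer parameters are rounded down. For $N=1$, related comparisons appear in Donoho et al. (1990) and in Jia and Polyanskiy (2025).

**Proposition 4.2.** *For every orthosymmetric $\Theta$, all $m\ge0$, $N\ge1$ and $\delta\in\,]0,1]$,*
$$d^{\,\rm co}_{C_\delta(m+\ln(2N))}(\Theta,N^{1+\delta})\le C_\delta\,d_m(\Theta,N).$$

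### 4.2 Maxiset properties

For a sequence of estimators $\tilde f=(\tilde f_n)$ and a positive sequence $(c_n)$, let
$$\operatorname{Max}(\tilde f,c_n)=\Big\{f:\ \sup_nc_n^{-1}\mathbb E^n_f\|\tilde f_n-f\|^2<\infty\Big\}.$$
Autin et al. (2010) compute such sets for given collections of models. The next result compares different collections.

**Proposition 4.3.** *Let $\tilde f_n$ be a procedure with $N_n$ candidates, and assume that $\ln(2N_n)=O(nc_n)$. For every $\delta\in\,]0,1]$ there are families $\mathcal S_n$, with $|\mathcal S_n|\le N_n^{1+\delta}$, such that $\operatorname{Max}((\hat f^{\mathcal S_n})_n,c_n)$ contains every orthosymmetric subset of $\operatorname{Max}(\tilde f,c_n)$.*

**Conclusion.** Over orthosymmetric classes, and up to constants and the selection cost $\ln(2N)/n$, keep-or-kill procedures achieve whatever a choice among affine estimators achieves, with almost the same number of bits of tuning.

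## 5 Appendix: proofs

In the proofs of Theorems 3.1 and 3.2, we multiply the data, the parameter and the estimators by $\sqrt n$. We may thus assume that $n=1$.

For a finite-dimensional subspace $V\subset\ell^2$ with orthogonal projection $P_V$, put
$$H(V)=\{l:\|P_Ve_l\|^2>1/2\},\qquad V^\circ=\{x_{H(V)^c}:x\in V\}.$$
Since $\sum_l\|P_Ve_l\|^2=\dim V$, we have $|H(V)|\le2\dim V$. Also $\dim V^\circ\le\dim V$.

**Proof of Theorem 3.1.** We use three lemmas, proved after Theorem 3.2.

**Lemma 5.1.** *For every affine estimator $\hat f$, there is a finite-dimensional subspace $V$ such that, for all $\beta\in\ell^2$ and $\rho\ge0$,*
$$\mathbb P_\beta(\|\hat f-\beta\|^2\le\rho)\le\exp\Big(\frac\rho2-\frac{\dim V-1+\operatorname{dist}^2(\beta,V)}{10}\Big).$$

**Lemma 5.2.** *Let $V$ be finite-dimensional, $\beta\in\ell^2$ and $r>0$. Assume that $p=\mathbb P_\varepsilon(\operatorname{dist}^2(\varepsilon\beta,V)\le r)>0$. There is a set $B$, with $|B|\le16\ln(1/p)$, having the following property. If $G\cap B=\emptyset$, $\kappa\ge1$, and $\|x_{E^c}\|^2\le\kappa\|x_G\|^2$ for all $x\in V^\circ$, then*
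$$\|\beta_{(H(V)\cup E)^c}\|^2\le36\kappa r.$$

**Lemma 5.3.** *Let $V$ be finite-dimensional, $N\ge1$ and $\delta\in\,]0,1]$. There is a family $\mathcal S(V)$ of at most $N^\delta$ sets, each of size at most $C_\delta(\dim V+\ln(2N))$, having the following property. If $r>0$ and $\mathbb P_\varepsilon(\operatorname{dist}^2(\varepsilon\beta,V)\le r)\ge1/(3N)$, then $\|\beta_{S^c}\|^2\le C_\delta r$ for some $S\in\mathcal S(V)$. Here $C_\delta=C\delta^{-2}\ln^2(2/\delta)$.*

Let $V_i$ be the subspace attached to $\hat f_i$ by Lemma 5.1, and let $\mathcal S=\bigcup_i\mathcal S(V_i)$. This family has at most $N^{1+\delta}$ members and does not depend on $f$.

Fix $f$, and put
$$\rho=\rho_n(f),\qquad r=5\rho+1+10\ln(4N),$$
$$I=\{i:\dim V_i\le r\},\qquad p_i=\mathbb P_\varepsilon(\operatorname{dist}^2(\varepsilon\beta,V_i)\le r).$$
Let $\Omega$ be the set of signs for which $\dim V_i+\operatorname{dist}^2(\varepsilon\beta,V_i)\le r$ for some $i$. For $\varepsilon\notin\Omega$, Lemma 5.1 and a union bound give
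$$\mathbb P\Big(\min_i\|\hat f_i-f_\varepsilon\|^2\le\rho\ \Big|\ \varepsilon\Big)\le Ne^{\rho/2-(r-1)/10}=\frac14.$$
By the definition of $\rho$, we get $1/2\le\mathbb P(\Omega)+(1-\mathbb P(\Omega))/4$. Hence
$$\sum_{i\in I}p_i\ge\mathbb P(\Omega)\ge\frac13.\tag{5.1}$$

Some $i\in I$ therefore has $p_i\ge1/(3N)$. Lemma 5.3 provides $S\in\mathcal S(V_i)$ with $\|\beta_{S^c}\|^2+|S|\le C_\delta r$. This is (3.2). Inequality (3.3) follows from (2.1), (3.1) and (3.2). $\square$

**Proof of Theorem 3.2.** Keep the subspaces $V_i$. Let $q=1/17$ and $u=\ln(180N)$. Draw independent random sets $G_{i,a}$, for $i\le N$ and $a\le9$, as in Theorem 3.3.

Fix an enumeration of the finite sets. Let $E_{i,a}$ be the first one satisfying (3.4) for $V_i^\circ$ and $G_{i,a}$, with $m=\dim V_i$. If there is none, let $E_{i,a}=\emptyset$. The probability that this failure occurs for some pair $(i,a)$ is at most $9Ne^{-u}=1/20$. The sets
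$$S_i=H(V_i)\cup E_{i,1}\cup\dots\cup E_{i,9}$$
always satisfy $|S_i|\le C(\dim V_i+\ln(2N))$.

Fix $f$ and define $r,I,p_i$ as above. For $i\in I$ with $p_i>0$, let $B_i$ be given by Lemma 5.2. Then
$$\mathbb P(G_{i,a}\cap B_i=\emptyset)=(16/17)^{|B_i|}\ge e^{-|B_i|/16}\ge p_i.$$
By independence and (5.1), the probability that none of these events occurs is at most $\prod_{i\in I}(1-p_i)^9\le e^{-3}<1/20$.

Thus, with probability at least $9/10$, Lemma 5.2 applies to some pair $(G_{i,a},E_{i,a})$ with $i\in I$ and $\kappa=13\cdot17$. It gives $\|\beta_{S_i^c}\|^2+|S_i|\le Cr$. $\square$

**Proof of Lemma 5.1.** Write $\hat f-\beta=\mu+Az$, where $\mu=a+A\beta-\beta$. Let $(g_k)$ be an orthonormal eigenbasis of $AA^*$, with eigenvalues $\lambda_k$. Let $U$ be the span of the $g_k$ with $\lambda_k>1/4$, and let $P$ be the orthogonal projection onto $U^\perp$. A Gaussian integration gives
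$$\mathbb Ee^{-\|\mu+Az\|^2/2}=\prod_k(1+\lambda_k)^{-1/2}\exp\Big(-\frac{\langle\mu,g_k\rangle^2}{2(1+\lambda_k)}\Big)\le\exp\Big(-\frac{\dim U}{10}-\frac25\|P\mu\|^2\Big).\tag{5.2}$$

Since $\|A^*P\|\le1/2$, the operator $T=\mathrm{Id}-A^*P$ is invertible and $\|T^{-1}\|\le2$. Put $F=(U+\mathbb Ra)^\perp$ and $V=(TF)^\perp$. Then $V$ does not depend on $\beta$, and $\dim V\le\dim U+1$. For $y\in F$,
$$\langle\beta,Ty\rangle=\langle\beta-A\beta-a,y\rangle=-\langle P\mu,y\rangle.$$
Taking the supremum over $\|Ty\|\le1$ gives $\operatorname{dist}(\beta,V)\le2\|P\mu\|$. We conclude by (5.2) and the Markov inequality. $\square$

**Proof of Lemma 5.2.** Write $H=H(V)$. The law of $\varepsilon\beta$ depends only on the moduli of $\beta$, so we assume $\beta\ge0$. We number its nonzero coordinates so that $\beta_1\ge\beta_2\ge\dots>0$, and the sums below run over these coordinates. Put
$$b=\max(\ln(1/p),1/17),\qquad\tau^2=r/b,\qquad t_k=\min(\beta_k,\tau),\qquad\gamma_k=t_k/\beta_k.$$
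The sequence $(\gamma_k)$ is nondecreasing and bounded by $1$.

In this proof, expectations refer to the law of $\varepsilon$ conditioned on the event $\operatorname{dist}^2(\varepsilon\beta,V)\le r$. Let $\mathcal F_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$ and $\mu_k=\mathbb E(\varepsilon_k\mid\mathcal F_{k-1})$. The conditioned law has Kullback divergence $\ln(1/p)$ from the uniform law. The chain rule and the Pinsker inequality give
$$\sum_k\mathbb E\mu_k^2\le2b.\tag{5.3}$$

Let $\Pi=\mathrm{Id}-P_V$. Consider the $\ell^2$-valued martingale differences and their transform
$$D_j=\mathbb E(\varepsilon\beta\mid\mathcal F_j)-\mathbb E(\varepsilon\beta\mid\mathcal F_{j-1}),\qquad Z=\sum_j\gamma_jD_j.$$
By orthogonality, the series converges in mean square and
$$\mathbb E\|\Pi Z\|^2\le\sum_j\mathbb E\|\Pi D_j\|^2\le\mathbb E\|\Pi(\varepsilon\beta)\|^2\le r.$$

The $k$-th coordinate of $D_j$ vanishes for $j>k$ and equals $\beta_k(\varepsilon_k-\mu_k)$ for $j=k$. Thus $Z=Z'+Z''$, where
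$$Z'_k=t_k(\varepsilon_k-\mu_k),\qquad Z''_k=\sum_{j<k}\gamma_j(D_j)_k.$$
We have $\sum_{j<k}(D_j)_k=\beta_k(\mu_k-\mathbb E\mu_k)$. Orthogonality and the monotonicity of $(\gamma_j)$ therefore yield
$$\mathbb E(Z''_k)^2\le\gamma_k^2\beta_k^2\operatorname{Var}(\mu_k)\le\tau^2\,\mathbb E\mu_k^2.$$
By (5.3), $\mathbb E\|Z''\|^2\le2r$. The coordinates of $Z'$ are orthogonal random variables, so
$$\sum_kt_k^2(1-\mathbb E\mu_k^2)\|\Pi e_k\|^2=\mathbb E\|\Pi Z'\|^2\le2\mathbb E\|\Pi Z\|^2+2\mathbb E\|Z''\|^2\le6r.$$
Using (5.3) again, $\sum_kt_k^2\|\Pi e_k\|^2\le8r$. Since $\|\Pi e_k\|^2\ge1/2$ outside $H$, we obtain
$$\sum_{k\notin H}\min(\beta_k^2,\tau^2)\le16r.$$

Let $B=\{k\notin H:\beta_k>\tau\}$. Then $\|\beta_{(H\cup B)^c}\|\le4\sqrt r$ and $|B|\le16b$. If $b=1/17$, the set $B$ is empty. Hence $|B|\le16\ln(1/p)$ in all cases.

Finally, choose signs $\varepsilon$ and $x\in V$ with $\|x-\varepsilon\beta\|\le\sqrt r$. If $G\cap B=\emptyset$, then $\|x_{G\setminus H}\|\le5\sqrt r$. The hypothesis on $E$, applied to $x_{H^c}\in V^\circ$, gives $\|x_{(H\cup E)^c}\|\le5\sqrt{\kappa r}$. Hence $\|\beta_{(H\cup E)^c}\|\le6\sqrt{\kappa r}$. $\square$

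**Proof of Lemma 5.3.** Let $q_0\in\,]0,1/32]$ solve $32q_0\ln(e/q_0)=\delta$. Then $1/q_0\le C\delta^{-1}\ln(2/\delta)$. Put
$$m=\dim V,\qquad k=\lceil16\ln(3N)\rceil,\qquad j=\lceil2q_0k\rceil,\qquad q=j/(2k).$$
We have $j\le k\le16\ln N+19$ and $q\ge q_0$.

Give each index an independent uniform colour in $\{1,\dots,2k\}$. For a set $J$ of $j$ colours, let $G_J$ be the set of indices whose colour lies in $J$. Each $G_J$ has the law required in Theorem 3.3.

There are fewer than $e^{2k}$ sets $J$. By Theorem 3.3 with $u=2k$ and a union bound, there is a colouring for which every $J$ admits a set $E_J$ with
$$|E_J|\le\frac{12m+8k}{q_0},\qquad\|x_{E_J^c}\|^2\le\frac{13}{q_0}\|x_{G_J}\|^2\quad(x\in V^\circ).$$
Fix this colouring. The number of sets $J$ is
$$\binom{2k}j\le\Big(\frac e{q_0}\Big)^{2q_0k+1}=\frac e{q_0}\,e^{k\delta/16}\le\frac{9N^\delta}{q_0}.$$

Divide these sets into at most $\lfloor N^\delta\rfloor$ groups, each with at most $19/q_0$ members. For each group, take the union of $H(V)$ and of the corresponding sets $E_J$. These unions form $\mathcal S(V)$. Each has size at most $2m+19(12m+8k)/q_0^2$.

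Let $\beta$ and $r$ satisfy the hypothesis. The set $B$ of Lemma 5.2 has at most $k$ elements, so at least $k\ge j$ colours are absent from it. Thus $G_J\cap B=\emptyset$ for some $J$. Any $S\in\mathcal S(V)$ containing $H(V)\cup E_J$ satisfies $\|\beta_{S^c}\|^2\le36\cdot13\,r/q_0$. $\square$

**Proof of Theorem 3.3.** We first treat $V\subset\mathbb R^d$. We may assume $\dim V=m\ge1$ and $q<1$. Parametrize $V$ isometrically by $x_l=\langle a_l,y\rangle$, with $y\in\mathbb R^m$. Put
$$\eta=q/12,\qquad s=(12m+4u)/q,$$
and fix $\gamma>0$. Call a set $E$ *admissible for $G$* if
$$\eta\|x_{(G\cup E)^c}\|^2\le\|x_G\|^2+\gamma\|x\|^2\qquad\text{for all }x\in V.\tag{5.4}$$
Let $\mathcal D$ be the family of sets $G\subset\{1,\dots,d\}$ which have no admissible set of size at most $s$. It is closed under taking subsets.

*A barrier problem.* For $t\in\mathbb R^d$, let $M(t)=\gamma\,\mathrm{Id}+\sum_lt_la_la_l^\top$. If $M(t)$ is positive definite, put
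$$\Psi(t)=\ln\det M(t)-\sum_lt_l,\qquad\tau_l(t)=a_l^\top M(t)^{-1}a_l.$$
Otherwise put $\Psi(t)=-\infty$. Whenever $\Psi(t)$ is finite and $1+h\tau_l(t)>0$, the matrix determinant lemma gives
$$\Psi(t+he_l)=\Psi(t)+\ln(1+h\tau_l(t))-h.\tag{5.5}$$

For each $G$, choose a maximizer $t^G$ of $\Psi$ under the constraints
$$t_l=1\quad(l\in G),\qquad-\eta\le t_l\le0\quad(l\notin G).$$
It exists and has finite value, because $\Psi$ is upper semicontinuous and is finite at the indicator of $G$. Write
$$\tau_l^G=\tau_l(t^G),\qquad X(G)=\sum_{l\notin G}\min(\tau_l^G,1).$$
For $l\notin G$, the first-order conditions read
$$t_l^G>-\eta\ \Rightarrow\ \tau_l^G\ge1,\qquad\qquad t_l^G<0\ \Rightarrow\ \tau_l^G\le1.$$

The set $\{l\notin G:t_l^G>-\eta\}$ is admissible, since $M(t^G)$ is positive definite. By the first condition, its size is at most $X(G)$. Therefore
$$X(G)>s\qquad\text{for }G\in\mathcal D.\tag{5.6}$$
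Moreover $\sum_lt_l^G\tau_l^G=m-\gamma\operatorname{tr}M(t^G)^{-1}\le m$. With the second condition, this gives
$$\sum_{l\in G}\tau_l^G\le m+\eta X(G).\tag{5.7}$$

*Adding one index.* We claim that
$$\min(\tau_l^G,1)\le3\,\tau_l^{G\cup\{l\}}\qquad\text{for }l\notin G.\tag{5.8}$$
Write $t=t^G$, $t'=t^{G\cup\{l\}}$, $\alpha=\tau_l(t)$, $\alpha'=\tau_l(t')$ and $h=1-t_l\in[1,2]$. The point $t+he_l$ satisfies the constraints for $G\cup\{l\}$, and $t'-he_l$ satisfies those for $G$. If $h\alpha'<1$, optimality and (5.5) give
$$\Psi(t')\ge\Psi(t)+\ln(1+h\alpha)-h,\qquad\Psi(t)\ge\Psi(t')+\ln(1-h\alpha')+h.$$
Adding these inequalities gives $(1+h\alpha)(1-h\alpha')\le1$, that is, $\alpha'\ge\alpha/(1+h\alpha)$. This last inequality is trivial if $h\alpha'\ge1$. Since $h\le2$, (5.8) follows.

*A differential inequality.* Let $G$ now have inclusion probability $p\in[q/2,q]$, and put $\varphi(p)=\mathbb P_p(G\in\mathcal D)$. The Margulis–Russo formula (Russo, 1981), obtained by differentiating this polynomial, states that
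$$-\varphi'(p)=\sum_l\mathbb P_p\big(G\setminus\{l\}\in\mathcal D,\ G\cup\{l\}\notin\mathcal D\big).$$

Consider the term of index $l\notin G$ in $X(G)1_{\mathcal D}(G)$. We bound it by $1$ if $G\cup\{l\}\notin\mathcal D$, and by (5.8) otherwise. This gives
$$\begin{aligned}\mathbb E_p(X1_{\mathcal D})&\le-\varphi'(p)+3\sum_l\mathbb E_p\Big(1_{\{l\notin G\}}1_{\mathcal D}(G\cup\{l\})\,\tau_l^{G\cup\{l\}}\Big)\\&=-\varphi'(p)+\frac{3(1-p)}p\,\mathbb E_p\Big(1_{\mathcal D}(G)\sum_{l\in G}\tau_l^G\Big)\\&\le-\varphi'(p)+\frac{6m}q\,\varphi(p)+\frac12\,\mathbb E_p(X1_{\mathcal D}).\end{aligned}$$
The last line uses (5.7), $3/p\le6/q$ and $\eta=q/12$. By (5.6),
$$-\varphi'(p)\ge\Big(\frac s2-\frac{6m}q\Big)\varphi(p)=\frac{2u}q\,\varphi(p).$$
Integration over $[q/2,q]$ gives $\varphi(q)\le e^{-u}$.

*Passage to the limit.* As $\gamma$ decreases to $0$, the families $\mathcal D$ increase, so their union has probability at most $e^{-u}$. There are finitely many sets $E$. Outside this union, one of them, of size at most $s$, therefore satisfies (5.4) with $\gamma=0$. Since $1+1/\eta\le13/q$, this proves (3.4) in $\mathbb R^d$.

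For $V\subset\ell^2$, apply this result to the restriction of $V$ to the first $d$ coordinates. By the Fatou lemma, with probability at least $1-e^{-u}$, a suitable set $E_d$ exists for infinitely many $d$. Along a subsequence, the indicators of $E_d$ converge pointwise to that of a set $E$ with $|E|\le s$. For each $x\in V$, the inequality passes to the limit by dominated convergence. $\square$

**Proof of Theorem 4.1.** The estimator $\hat f^{\mathcal S}$ is a procedure with $|\mathcal S|$ candidates, so (3.1) gives the upper bound. For the lower bound, insert (2.1) in (3.2). Then take the supremum over $\Theta$ and the infimum over procedures. $\square$

**Proof of Proposition 4.1.**

*The upper bound.* For $k=0$, use $\mathcal S=\{\emptyset\}$. For $k\ge1$, put $L=\max(k,\lfloor kN^{1/k}/e\rfloor)$. Then $\binom Lk\le N$ and $L\ge kN^{1/k}/(2e)$.

Split $\{1,\dots,d\}$ into $L$ possibly empty blocks of size at most $\lceil d/L\rceil$, and let $\mathcal S$ consist of the unions of $k$ blocks. Any $k$ indices lie in one such union, whose size is at most $2e\,dN^{-1/k}+k$. Moreover, either $k<\ln N$ or $k\le d\le e\,dN^{-1/k}$. We conclude by (3.1).

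*The lower bound.* Fix $0\le k<d$ and $\beta\in\Theta$ with $T=\sum_{l>k}|\beta|^2_{(l)}>0$. Let $\tilde\beta$ be a uniform random permutation of $\beta$, and put $r=\min(T/2,\ v_{k+1}/(4e))$. We claim that, for every finite set $S$,
$$\mathbb P\big(r_n(S,\tilde\beta)\le r\big)\le\frac1{2N}.\tag{5.9}$$

We may assume $|S|\le nr$. The coordinates of $\beta$ sent into $S$ form a uniform subset $U$ of $\{1,\dots,d\}$, of size $pd$ with $p\le N^{-1/(k+1)}/(4e)$. Put
$$a=|\beta|^2_{(k+1)},\qquad w_l=\min(\beta_l^2/a,1),\qquad T'=T/a.$$
Then $\sum_lw_l=k+T'$, and the event in (5.9) implies $\sum_{l\notin U}w_l\le T'/2$. There are two cases.

- If $T'<2$, the set $U$ must contain the $k+1$ largest coordinates. This has probability at most $p^{k+1}$.
- If $T'\ge2$, the sum $\sum_{l\in U}w_l$ must be at least $y=k+T'/2\ge k+1$, while its mean is at most $2py$. The Chernoff bound, which is valid for sampling without replacement (Hoeffding, 1963), gives a probability at most $(2ep)^y\le(2ep)^{k+1}$.

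In both cases (5.9) holds.

Now take any procedure with $N$ candidates and finite maximal risk $\mathcal R$ over $\Theta$. Draw the sets of Theorem 3.2 independently of $\tilde\beta$. By (5.9), the variable $\min_ir_n(S_i,\tilde\beta)$ exceeds $r$ with probability at least $1/2$. By Theorem 3.2 and (2.1), it is at most $C(\mathcal R+\ln(2N)/n)$ with probability at least $9/10$. These two events intersect. Taking the supremum over $\beta$ and the infimum over procedures, we obtain
$$\mathcal R_n(\Theta,N)+\frac{\ln(2N)}n\ge c\min(\sigma_k,v_{k+1}),\qquad0\le k<d.$$

Let $k^*$ be the least $k$ with $\sigma_k\le v_k$. It exists because $\sigma_d=0$. If $k^*=0$, there is nothing to prove. Otherwise $\min_k(\sigma_k+v_k)\le2\min(\sigma_{k^*-1},v_{k^*})$, and the result follows. $\square$

**Proof of Proposition 4.2.** Let $r>d_m(\Theta,N)^2$. Choose subspaces $V_1,\dots,V_N$ of dimension at most $m$ whose union approximates $\Theta$ within $\sqrt r$. For $\beta\in\Theta$, every sign change of $\beta$ lies in $\Theta$. Hence $\mathbb P_\varepsilon(\operatorname{dist}^2(\varepsilon\beta,V_i)\le r)\ge1/N$ for some $i$. By Lemma 5.3, the coordinate subspaces indexed by $\bigcup_i\mathcal S(V_i)$ approximate $\Theta$ within $\sqrt{C_\delta r}$. $\square$

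**Proof of Proposition 4.3.** Let $\mathcal S_n$ be given by Theorem 3.1. Suppose that every $f_\varepsilon$ belongs to $\operatorname{Max}(\tilde f,c_n)$. The measurable function
$$D(\varepsilon)=\sup_nc_n^{-1}\mathbb E^n_{f_\varepsilon}\|\tilde f_n-f_\varepsilon\|^2$$
is then finite everywhere. Choose $D_0>0$ such that $\mathbb P(D(\varepsilon)\le D_0)\ge3/4$.

By the Markov inequality, $\mathbb P(\|\tilde f_n-f_\varepsilon\|^2\le4D_0c_n)\ge9/16$ for every $n$. Thus $\rho_n(f)\le4D_0c_n$. We conclude by (3.1), (3.2) and the assumption on $N_n$. $\square$

## References

[W] *Wavelet procedures, Lepski method and minimax optimality over Besov spaces.* Preprint.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.* 31.

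Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. ITCS*; arXiv:1408.5099.

Donoho, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* 1.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

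Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6.

Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* 82.

Karger, D. R., Klein, P. N. and Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Math. 1896, Springer.

Russo, L. (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56.

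Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. *Math. Notes* 63.
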